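# The inverse Calderón mapping via DeepONets of polynomial size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse Calderón mapping for Lipschitz conductivities in a smooth bounded domain of $\mathbb R^d$, $d\ge2$. Castro, Muñoz and Valenzuela showed that DeepONets approximate this mapping in mean square, with no bound on their size. We construct DeepONets with uniform error $\varepsilon$ and size $\varepsilon^{-O(d)}$, while size $c\,\varepsilon^{-d}$ is necessary. The conductivity need not be close to a constant or known near the boundary. For the activation $\tanh$, the depth is $O(\log(1/\varepsilon))$. The proof rests on a closed formula that recovers interior potentials from a finite block of the Dirichlet-to-Neumann operator.

## 1. Introduction

### 1.1. Setting: the Calderón problem

Let $\Omega\subset\mathbb R^d$, $d\geq2$, be bounded, open and connected, with smooth boundary. Given a conductivity $a$ and a voltage $f\in H^{1/2}(\partial\Omega)$, let $u_f\in H^1(\Omega)$ solve
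$$\operatorname{div}(a\nabla u_f)=0\ \text{ in }\Omega,\qquad u_f=f\ \text{ on }\partial\Omega .$$
The Dirichlet-to-Neumann operator is defined by $\langle\Lambda_af,v|_{\partial\Omega}\rangle=\int_\Omega a\nabla u_f\cdot\nabla v$ for $v\in H^1(\Omega)$. Our object is the **inverse Calderón mapping** $\Sigma:\Lambda_a\mapsto a$. For $M>1$ put
$$Y_M=\{a\in W^{1,\infty}(\Omega):\ M^{-1}\le a\le M\},\qquad X_M=\{a\in Y_M:\ \|\nabla a\|_\infty\le M\}.$$

### 1.2. Brief review of known results

For $d\ge3$, uniqueness goes back to Sylvester and Uhlmann [SU87] and reconstruction to Nachman [Nac88]. Lipschitz conductivities are determined by $\Lambda_a$ [HT13, CR16] and can be reconstructed from the full operator [CGFR24]. Uniqueness below this regularity is treated in the recent preprints [CJLT26, Liu26]. In the plane, boundedness suffices [AP06]. Stability is logarithmic [Ale88, CGR13], and the logarithm cannot be removed [Man01].

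### 1.3. Main goal

Logarithmic stability suggests that a network for $\Sigma$ should be exponentially large. We prove that polynomial size suffices on $X_M$, in every dimension.

### Organization of this paper

Section 2 discusses earlier work on operator learning, Section 3 fixes the architecture, and Section 4 states the results. Section 5 contains weighted estimates, which Section 6 uses to recover interior potentials. Section 7 builds the networks and Section 8 completes the proofs. Section 9 is a discussion.

## 2. Deep learning techniques in the Calderón problem

DeepONets were introduced in [LJK19]. Castro, Muñoz and Valenzuela [CMV24, Section 4.3] proved that they approximate $\Sigma$ in $L^2(\nu)$, for a prescribed measure $\nu$ on the data. Their class for $d\geq3$ is $Y_M$. Their network depends on $\nu$, and they leave its computation open.

De Hoop, Kovachki, Lassas and Nelsen [dHKLN25] obtained uniform, noise-robust approximation by Fourier neural operators, using a universal approximation theorem. Their conductivities equal $1$ near the boundary and, when $d\ge3$, lie in a ball of $C^{1,\alpha}$. The estimates in [LP23, AS24] use Lipschitz stability, which requires a more restricted class. For general logarithmically stable problems, Wu, Li and Lin [WLL26] give size bounds that are exponential in a power of $1/\varepsilon$. The complexity bounds of [KAFW26] concern the direct mapping.

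There is also a difficulty that precedes the network. A DeepONet reads finitely many numbers, and the error made by truncating $\Lambda_a$ must be exponentially small for logarithmic stability to give an algebraic rate. Alberti, Aroua, Felisi and Santacesaria [AAFS26] use exponentially accurate truncation for conductivities known near an analytic boundary. That mechanism is unavailable on $X_M$, so we work with the finite matrix from the start.

## 3. First introduction to DeepONets

### 3.1. Finite dimensional networks

A network is a map $\Phi=A_L\circ\sigma\circ\cdots\circ\sigma\circ A_1$, where the $A_j$ are affine and $\sigma$ acts componentwise. Its **depth** is $L$. Its **size** is the number of neurons, inputs and outputs included, plus the number of nonzero parameters.

### 3.2. Infinite dimensional networks

A DeepONet is a composition $E\circ\Phi\circ P$, where $P$ is a continuous linear encoder with values in a Euclidean space and $E$ is a linear decoder. Its size is that of $\Phi$. In [CMV24], $P$ and $E$ use the first elements of fixed orthonormal bases; we call this the **Hilbert form**.

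Let $n\geq2$ be an integer and $h=n^{-3}$. Choose a maximal $h$-separated set $\{z_1,\dots,z_N\}\subset\partial\Omega$, so that $N\asymp n^{3(d-1)}$. On $\partial\Omega$ define
$$\tilde\varphi_i(x)=\Big(\frac h2+\min_k|x-z_k|-|x-z_i|\Big)_+,\qquad \varphi_i=\tilde\varphi_i\Big/\sum_k\tilde\varphi_k .$$
This is a partition of unity. The function $\varphi_i$ is $C/h$-Lipschitz, vanishes outside $B(z_i,2h)$, and equals $1$ on $\partial\Omega\cap B(z_i,h/4)$.

We identify $\mathcal V=\operatorname{span}\{\varphi_i\}$ with $\mathbb R^N$; the constant $1$ becomes the vector $\mathbf 1$. Let $(\pi f)_i$ be the mean of $f$ over $\partial\Omega\cap B(z_i,h/4)$. Then $\pi$ is a projection onto $\mathcal V$. Our encoder and decoder are
$$P_nT=\big(h^{1-d}\langle T\varphi_j,\varphi_i\rangle\big)_{i,j\le N},\qquad E_nc=\sum_Qc_Q1_{Q\cap\Omega}.$$
Here $Q$ runs over the half-open cubes of side $1/n$ that are centered at points of the grid $n^{-1}\mathbb Z^d$ and meet $\Omega$. Matrices carry the spectral norm.

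## 4. Main results

### 4.1. Uniform approximation of the inverse Calderón mapping

**Theorem 4.1.** *Let $\sigma$ be ReLU or $\tanh$. There are a constant $C_0=C_0(\Omega)$ and networks $\Phi_n$, depending only on $\Omega,\sigma,n$, such that*
$$\operatorname{size}\Phi_n\le C_0n^{13d},\qquad \operatorname{depth}\Phi_n\le\begin{cases}C_0n^3,&\sigma=\mathrm{ReLU},\\ C_0\log n,&\sigma=\tanh,\end{cases}$$
*and the following holds. For every $M>1$ there is $n_0=n_0(\Omega,M)$ such that, for $n\ge n_0$, $a\in X_M$ and every matrix $\tilde A$,*
$$\|\tilde A-P_n\Lambda_a\|\le e^{-C_0n}\quad\Longrightarrow\quad\|E_n\Phi_n(\tilde A)-a\|_{L^\infty(\Omega)}\le n^{-1/11}.$$

Thus uniform accuracy $\varepsilon$ is attained with size $O(\varepsilon^{-143d})$. We have not optimized the number $143$. Up to this absolute factor, the exponent is sharp.

**Proposition 4.2.** *If a DeepONet recovers every $a\in X_M$ from $\Lambda_a$ with $L^\infty$ error at most $\varepsilon$, then its size is at least $c(\Omega,M)\,\varepsilon^{-d}$.*

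### 4.2. Approximation in Hilbert spaces of operators

Let $\mu$ be a Borel probability measure on $H^{1/2}(\partial\Omega)$ with finite second moment. As in [CMV24], regard $\Lambda_a$ as an element of
$$H=L^2(\mu;H^{-1/2}(\partial\Omega))\qquad\text{or}\qquad H=L^2(\mu\otimes\mu;\mathbb R).$$
Assume that $\mu$ is not concentrated on a proper closed subspace. Some such condition is needed for $\Sigma$ to be defined, as $\mu=\delta_0$ shows.

**Corollary 4.3.** *There are ReLU DeepONets $F_n:H\to L^2(\Omega)$, $n=2,4,8,\dots$, in Hilbert form and of size $O(n^{13d})$, such that for every $a\in Y_M$,*
$$\|F_n(\Lambda_a)-a\|_{L^\infty(\Omega)}\le n^{-1/11}\qquad\text{for } n\ge n_1(\Omega,M,\|\nabla a\|_\infty).$$
*For every finite Borel measure $\nu$ on $H$, this same sequence satisfies*
$$\int_{\Lambda(Y_M)}\|F_n(T)-\Sigma(T)\|^2_{L^2(\Omega)}\,\nu(dT)\longrightarrow0 .$$

For $d\ge3$ and such $\mu$, this contains both inverse theorems of [CMV24].

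### 4.3. Approximation of interior potentials

Let $A=P_n\Lambda_a$ and $\Theta=\{-n,\dots,n\}^d$. For $\theta\in\Theta$, $y\in\Omega$ and a voltage $g$, set
$$D_\theta=\operatorname{diag}(e^{-2\theta\cdot z_i}),\qquad K_\theta=(1+|\theta|)^2D_\theta+A^TD_\theta A,$$
$$S_y=\sum_{\theta\in\Theta}e^{-2\theta\cdot y}K_\theta^{-1},\qquad \hat u_g(y)=\frac{(\pi g)^TS_y^{-1}\mathbf 1}{\mathbf 1^TS_y^{-1}\mathbf 1}.\tag{4.1}$$
The matrices $K_\theta$ and $S_y$ are positive definite.

**Theorem 4.4.** *Let $a\in X_M$, $n\ge n_0(\Omega,M)$ and $r=\operatorname{dist}(y,\partial\Omega)\ge n^{-1/10}$. For $g\in C^2(\overline\Omega)$,*
$$|\hat u_g(y)-u_g(y)|\le C(\Omega,M)\,r^{-2}n^{-1/2}(\log n)^{3/2}\|g\|_{C^2(\overline\Omega)}.$$

### 4.4. Method of proof

The matrix $S_y^{-1}$ measures the cheapest way to split a solution into solutions indexed by $\theta$, when the Cauchy data of each piece are weighted by $e^{-\theta\cdot(x-y)}$. We show that this norm controls the value near $y$, and that it is small for regular solutions vanishing at $y$. The constant closest to $g$ in this norm is therefore close to $u_g(y)$. That constant is (4.1). Once the potentials are known, the equation gives $a$, and the whole procedure is linear algebra that a network can imitate.

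The splitting is in the spirit of Ehrenpreis' representation of solutions by exponentials [Ehr70]. Formula (4.1) has the algebraic form of Capon's minimum variance estimator [Cap69]. Other borrowed tools are credited where they appear.

## 5. Weighted estimates for the conductivity equation

From here through Section 7.1, $a\in X_M$, constants depend only on $\Omega$ and $M$, and $n$ is large in terms of $\Omega$ and $M$.

### 5.1. A brief review of classical tools

**(T1)** For $0<\alpha<1$ one has $\|u_g\|_{C^{1,\alpha}(\overline\Omega)}\le C_\alpha\|g\|_{C^{1,\alpha}(\overline\Omega)}$, together with the corresponding interior estimates. In particular, a solution in a ball of radius $s\le C$ satisfies $|\nabla u|\le Cs^{-1}\sup|u|$ in the concentric ball of radius $s/2$ [GT01, Theorems 8.32–8.34].

**(T2)** On a flat torus, let $\Pi_k$ project onto the frequencies $k\le|\xi|<k+1$. For a smooth compact hypersurface $S$, one has $\|\Pi_kv\|_{L^2(S)}\le C_S(1+k)^{1/4}\|\Pi_kv\|_{L^2}$. This is the restriction estimate of Burq, Gérard and Tzvetkov [BGT07]; see also [Bla13].

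**(T3)** Let $B'\Subset B''$ be balls, with a positive Lipschitz conductivity on $\overline{B''}$. Every $H^1$ solution in $B'$ is an $L^2(B')$ limit of solutions in $B''$. This is the Runge approximation property; see [RS19].

### 5.2. Solvability and traces

Fix $y$ as in Theorem 4.4. Formula (4.1) is invariant under translations, so in Sections 5 and 6 we take $y=0$. Let $R=2+\operatorname{diam}\Omega$ and $B=B(0,R)$. Extend $b=\nabla\log a$ by zero and put
$$L=\Delta+b\cdot\nabla,\qquad |b|\le M^2 .$$
In $\Omega$ we have $L=a^{-1}\operatorname{div}(a\nabla\,\cdot\,)$. For $\theta\in\Theta$ write $t=t_\theta=1+|\theta|$ and
$$\|w\|_{\theta,U}=\|e^{-\theta\cdot x}w\|_{L^2(U)},\qquad\|w\|_\theta=\|w\|_{\theta,\Omega},\qquad|w|_\theta=\|e^{-\theta\cdot x}w\|_{L^2(\partial\Omega)},$$
$$\mathcal E_\theta(w)=t\|w\|_{\theta,B}+\|\nabla w\|_{\theta,B},\qquad\mathcal T_\theta(w)=t|w|_\theta+|\nabla w|_\theta .$$

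The first lemma is a known consequence of convexifying the weight, as in [KU14, CR16]. We include a direct proof.

**Lemma 5.1.** *There is a linear map $\mathcal R_\theta:L^2(B)\to H^1(B)$ with $L\mathcal R_\theta F=F$ and $\mathcal E_\theta(\mathcal R_\theta F)\le C\|F\|_{\theta,B}$.*

*Proof.* The argument applies to any $\theta\in\mathbb R^d$. Rotate so that $\theta=\tau e_1$ with $\tau\geq0$. Let $\phi(s)=\tau s+\lambda s^2/2$, with $\lambda\geq1$ to be chosen, and suppose first that $\tau\ge2\lambda R$.

Extend $F$ by zero and take the Fourier transform in $x'=(x_2,\dots,x_d)$. Put $k=|\xi'|$, and let $s_k$ minimize $\phi(s)-ks$ on $[-R,R]$. Define
$$g(s)=\int_{s_k}^se^{k(s-s')}\hat F(s')\,ds',\qquad\hat w(s)=\int_{-R}^se^{-k(s-s')}g(s')\,ds' .$$
Then $\hat w'=g-k\hat w$ and $\hat w''-k^2\hat w=\hat F$, so $\Delta w=F$.

After conjugation by $e^{-\phi}$, the first kernel is at most $e^{-\lambda(s-s')^2/2}$, by the choice of $s_k$. The second is at most $e^{-(k+\tau/2)(s-s')}$, because $\phi'\ge\tau/2$. Young's inequality and Plancherel's theorem give
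$$\tau\|e^{-\phi}w\|_{L^2(B)}+\|e^{-\phi}\nabla w\|_{L^2(B)}\le C\lambda^{-1/2}\|e^{-\phi}F\|_{L^2(B)}$$
with an absolute constant. Fix $\lambda$ so that $CM^2\lambda^{-1/2}\le1/2$. Then $F\mapsto Lw=F+b\cdot\nabla w$ is inverted by a Neumann series. Since $\phi(x_1)-\theta\cdot x$ is bounded on $B$, the estimate follows.

For $\tau<2\lambda R$, use the operator built for $\tau=2\lambda R$. The weights are comparable on $B$. ∎

**Lemma 5.2.** *If $w\in H^1(B)$ and $\Delta w\in L^2(B)$, then*
$$\mathcal T_\theta(w)\le Cn^{1/4}\big(\mathcal E_\theta(w)+\|\Delta w\|_{\theta,B}\big).$$

*Proof.* Call the bracket $\mathcal B$. Take $\psi\in C_c^\infty(B)$ equal to $1$ on $B(0,R-1)$, and view $v=e^{-\theta\cdot x}\psi w\in H^2$ as a function on a torus containing $B$. We have $(\nabla+\theta)^2v=e^{-\theta\cdot x}\Delta(\psi w)$, and $(\nabla+\theta)^2$ has symbol
$$p(\xi)=|\theta|^2-|\xi|^2+2i\theta\cdot\xi .$$
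For $k\le|\xi|<k+1$ one has $t+|\xi|+|\operatorname{Re}p(\xi)|\ge c(t+k)(1+|k-t|)$. Hence
$$\sum_{k\ge0}(t+k)^2(1+|k-t|)^2\|\Pi_kv\|_{L^2}^2\le C\mathcal B^2 .$$
By (T2) and the Cauchy–Schwarz inequality,
$$\mathcal T_\theta(w)\le C\sum_k(1+k)^{1/4}(t+k)\|\Pi_kv\|_{L^2}\le C\mathcal B\Big(\sum_k\frac{(1+k)^{1/2}}{(1+|k-t|)^2}\Big)^{1/2}\le Ct^{1/4}\mathcal B .$$
Finally, $t\le Cn$. ∎

### 5.3. Concentrated sources

Sources concentrated at scale $1/n$ obey a better estimate. The gain comes from the zero set of $p$ having codimension two, a fact also exploited in [HT13]. Set
$$\beta=n^{-d/2-1}(\log n)^{1/2},\qquad\gamma=r^{-1}n^{1/4}\beta .$$

**Lemma 5.3.** *If $|F(x)|\le e^{\theta\cdot x-n|x|/4}$ in $\Omega$, there is $w\in H^2(\Omega)$ with $Lw=F$ and $\mathcal T_\theta(w)\le C\gamma$.*

*Proof.* **Step 1.** Let $m(\xi)=(t+|\xi|)/(t+|p(\xi)|)$. For $|\xi|\ge2t$ we have $m\le2/|\xi|$. If $|\xi|\le2t$ and $|\theta|\le1$, both $m$ and the region are bounded. If $|\xi|\le 2t$ and $|\theta|\ge1$, rotate so that $\theta=|\theta|e_1$. Then
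$$|p(\xi)|\ge\tfrac12|\theta|\big(|\xi_1|+\big||\xi'|-|\theta|\big|\big),\qquad m(\xi)\le C\big(1+|\xi_1|+\big||\xi'|-|\theta|\big|\big)^{-1}.$$
Cylindrical coordinates give $\int_{|\xi|\le2t}m^2\le Ct^{d-2}\log(2t)$. Altogether,
$$\int_{|\xi|\le4dn}m^2\le Cn^{d-2}\log n,\qquad m\le 1/n\ \text{ for }|\xi|\ge4dn .$$
Extend $F$ by zero and let $G=e^{-\theta\cdot x}F$. Since $\|G\|_{L^1}\le Cn^{-d}$ and $\|G\|_{L^2}\le Cn^{-d/2}$, we get $\|m\hat G\|_{L^2}\le C\beta$.

**Step 2.** Define $w_0=e^{\theta\cdot x}v_0$ by $\hat v_0=\bar p\,\hat G/(|p|^2+t^2)$. This function is real. Both $(t+|\xi|)|\hat v_0|$ and $|p\hat v_0-\hat G|$ are at most $Cm|\hat G|$, so
$$\mathcal E_\theta(w_0)+\|F-Lw_0\|_{\theta,B}\le C\beta .$$
Therefore $w=w_0+\mathcal R_\theta(F-Lw_0)$ solves $Lw=F$ in $B$, lies in $H^2(\Omega)$, and has $\mathcal E_\theta(w)\le C\beta$.

**Step 3.** We have $\|x_jF\|_{\theta,B}\le Cn^{-d/2-1}$ and
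$$\Delta(x_jw)=x_jF-x_jb\cdot\nabla w+2\partial_jw .$$
Lemma 5.2 gives $\mathcal T_\theta(x_jw)\le Cn^{1/4}\beta$. The usual trace theorem, applied to $e^{-\theta\cdot x}w$, gives $|w|_\theta\le C\beta$. Since $x_j\nabla w=\nabla(x_jw)-we_j$ and $|x|\ge r$ on $\partial\Omega$, the lemma follows. ∎

## 6. A characterization of interior potentials

### 6.1. Solutions with voltages in $\mathcal V$

For $c\in\mathbb R^N$ put $[c]_\theta^2=h^{d-1}\sum_ie^{-2\theta\cdot z_i}c_i^2$. For $w\in H^1(\Omega)$ with $Lw\in L^2(\Omega)$, define the vector of currents
$$(\mathsf Iw)_i=h^{1-d}\int_\Omega a\,(\nabla w\cdot\nabla\psi_i+\psi_iLw).$$
Here $\psi_i$ is any $H^1$ extension of $\varphi_i$; the choice does not matter. For $f\in\mathcal V$ we have $\mathsf Iu_f=Af$.

Let $\mathcal W$ be the space of such $w$ whose trace lies in $\mathcal V$, and put
$$\mathcal N_\theta(w)^2=t^2[w|_{\partial\Omega}]_\theta^2+[\mathsf Iw]_\theta^2 .$$
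In particular, $\mathcal N_\theta(u_f)^2=h^{d-1}f^TK_\theta f$ for $f\in\mathcal V$.

The weight $e^{-\theta\cdot x}$ varies by a bounded factor on sets of diameter $O(h)$. The projection $\pi$ is local and preserves constants. With $\nabla_T$ the tangential gradient, the Cauchy–Schwarz and Poincaré inequalities on boundary patches therefore give
$$[\pi f]_\theta\le C|f|_\theta,\qquad h^{-1}|\pi f-f|_\theta+|\nabla_T(\pi f-f)|_\theta\le C|\nabla_Tf|_\theta .\tag{6.1}$$

For $g\in H^1(\partial\Omega)$, let $g^e$ be its extension constant along normals, multiplied by $(1-\operatorname{dist}(x,\partial\Omega)/h)_+$. It vanishes outside the boundary layer $U$ of width $h$. Taking $\psi_i=\varphi_i^e$ and summing over $i$ gives
$$[\mathsf Iw]_\theta\le C\big(h^{-1/2}\|\nabla w\|_{\theta,U}+h^{1/2}\|Lw\|_{\theta,U}\big).\tag{6.2}$$

We correct traces with a damped equation, whose solutions respect all our weights. Let $\kappa=2\sqrt d\,n$. For $f\in H^1(\partial\Omega)$, let $Jf\in H^1(\Omega)$ solve
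$$LJf=\kappa^2Jf\ \text{ in }\Omega,\qquad Jf=\pi f-f\ \text{ on }\partial\Omega .$$
The map $J$ is linear, is independent of $\theta$, and vanishes on $\mathcal V$.

**Lemma 6.1.** *One has $n^{1/2}\|LJf\|_\theta+[\mathsf IJf]_\theta\le C|\nabla_Tf|_\theta$.*

*Proof.* Since $2|\theta|\le\kappa$, the bilinear form
$$(w,\psi)\mapsto\int_\Omega a\big(\nabla w\cdot\nabla(e^{-2\theta\cdot x}\psi)+\kappa^2e^{-2\theta\cdot x}w\psi\big)$$
is uniformly bounded and coercive for the norm $\|\nabla w\|_\theta+\kappa\|w\|_\theta$. It vanishes when $w=Jf$ and $\psi\in H_0^1(\Omega)$. Put $g=\pi f-f$ and take $\psi=Jf-g^e$. Using $\kappa h\le1$ and (6.1), we get
$$\|\nabla Jf\|_\theta+\kappa\|Jf\|_\theta\le C\big(h^{-1/2}|g|_\theta+h^{1/2}|\nabla_Tg|_\theta\big)\le Ch^{1/2}|\nabla_Tf|_\theta .$$
Now use $LJf=\kappa^2Jf$, $\kappa h^{1/2}\le Cn^{-1/2}$ and (6.2). ∎

**Lemma 6.2.** *Let $\theta\in\Theta$ and $F\in L^2(\Omega)$.*

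*(i) There is $w\in\mathcal W$ with $Lw=F$ and $\mathcal N_\theta(w)\le Cn^{1/4}\|F\|_\theta$.*

*(ii) If $|F|\le e^{\theta\cdot x-n|x|/4}$, there is $w\in\mathcal W$ with $Lw=F$ and $\mathcal N_\theta(w)\le C\gamma$.*

*Proof.* For $w\in H^2(\Omega)$ let $w^\sharp=w+J(w|_{\partial\Omega})\in\mathcal W$. Since $(\mathsf Iw)_i=h^{1-d}\int_{\partial\Omega}a\,\partial_\nu w\,\varphi_i$, we have $[\mathsf Iw]_\theta\le C|\nabla w|_\theta$. By (6.1) and Lemma 6.1,
$$\mathcal N_\theta(w^\sharp)\le C\mathcal T_\theta(w),\qquad\|Lw^\sharp-Lw\|_\theta\le Cn^{-1/2}\mathcal T_\theta(w).\tag{6.3}$$

Extend $F$ by zero. Lemmas 5.1 and 5.2 give $\mathcal T_\theta(\mathcal R_\theta F)\le Cn^{1/4}\|F\|_\theta$. Hence the operator $F\mapsto L(\mathcal R_\theta F)^\sharp$ differs from the identity by $O(n^{-1/4})$ in the norm $\|\cdot\|_\theta$. Inverting it proves (i).

For (ii), take $w$ from Lemma 5.3. Subtract from $w^\sharp$ the solution given by (i) for the source $Lw^\sharp-F$, and apply (6.3). ∎

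### 6.2. A norm computed from the data

For $f\in\mathcal V$ define
$$\|f\|_*^2=\min\Big\{\sum_{\theta\in\Theta}\mathcal N_\theta(u_{f_\theta})^2:\ f_\theta\in\mathcal V,\ \sum_\theta f_\theta=f\Big\}.$$
The minimum is attained at $f_\theta=K_\theta^{-1}S_0^{-1}f$, so
$$\|f\|_*^2=h^{d-1}f^TS_0^{-1}f.\tag{6.4}$$
Let $\ell(f)$ be the mean of $u_f$ over $B_{1/n}=B(0,1/n)\subset\Omega$.

**Lemma 6.3.** *For $f\in\mathcal V$, one has $|\ell(f)|\le Cn^{3d/2-1}(\log n)^{1/2}\gamma\,\|f\|_*$.*

*Proof.* The source $F=a^{-1}|B_{1/n}|^{-1}1_{B_{1/n}}$ satisfies $|F|\le Cn^de^{-\theta\cdot x-n|x|/4}$. Lemma 6.2(ii), applied with $-\theta$, gives $w\in\mathcal W$ with $Lw=F$ and $\mathcal N_{-\theta}(w)\le Cn^d\gamma$. Both traces lie in $\mathcal V$, so Green's identity reads
$$\ell(f)=\int_\Omega au_fLw=h^{d-1}\big(f\cdot\mathsf Iw-w|_{\partial\Omega}\cdot Af\big).$$
Consequently $|\ell(f)|\le Cn^d\gamma\,t_\theta^{-1}\mathcal N_\theta(u_f)$. Apply this to each $f_\theta$ in an optimal splitting. The Cauchy–Schwarz inequality and $\sum_\theta t_\theta^{-2}\le Cn^{d-2}\log n$ finish the proof. ∎

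### 6.3. Splitting a solution

Put
$$Z(s)=\sum_{|k|\le n}e^{ks},\qquad\chi_\theta(x)=\prod_{j=1}^d\frac{e^{\theta_jx_j}}{Z(x_j)} .$$
Then $\sum_\theta\chi_\theta=1$. Since $Z(s)\ge\frac n2e^{n|s|/2}$ and $|Z^{(l)}|\le n^lZ$,
$$|\nabla^l\chi_\theta(x)|\le Cn^{l-d}e^{\theta\cdot x-n|x|/2},\qquad l=0,1,2.\tag{6.5}$$
We must turn the pieces $\chi_\theta u$ into solutions without changing their sum. To do so, we write their sources as a discrete divergence in $\theta$.

**Lemma 6.4.** *Suppose $F_\theta\in L^2(\Omega)$ and $\sum_{\theta\in\Theta}F_\theta=0$. Let $F_*=\max_\theta e^{-\theta\cdot x}|F_\theta|$. There are functions $\Psi^j_\theta$, zero unless $\theta$ and $\theta+e_j$ both lie in $\Theta$, such that*
$$F_\theta=\sum_{j=1}^d(\Psi^j_\theta-\Psi^j_{\theta-e_j}),\qquad|\Psi^j_\theta|\le4n\,e^{\theta\cdot x}F_* .$$

*Proof.* Let $\theta[j,k]$ be $\theta$ with its $j$th entry replaced by $k$. Set $F^0_\theta=F_\theta$ and
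$$F^j_\theta=\frac{e^{\theta_jx_j}}{Z(x_j)}\sum_{|k|\le n}F^{j-1}_{\theta[j,k]},\qquad j=1,\dots,d.$$
By induction $|F^j_\theta|\le e^{\theta\cdot x}F_*$. Also $F^d_\theta=\chi_\theta\sum_{\theta'}F_{\theta'}=0$. The difference $F^{j-1}-F^j$ sums to zero along every line of $\Theta$ parallel to $e_j$. For $\theta\in\Theta$ we may therefore define
$$\Psi^j_\theta=\sum_{-n\le k\le\theta_j}(F^{j-1}-F^j)_{\theta[j,k]}=-\sum_{\theta_j<k\le n}(F^{j-1}-F^j)_{\theta[j,k]} .$$
The identity for $F_\theta$ follows by telescoping. For the bound, use the first sum when $x_j\ge0$ and the second when $x_j<0$. If $\theta_j<n$, the chosen sum has at most $2n$ terms, each bounded by $2e^{\theta\cdot x}F_*$. ∎

**Lemma 6.5.** *Let $\|g\|_{C^2(\overline\Omega)}\le1$ and $f=\pi g$. Then $\|f-u_f(0)\mathbf 1\|_*\le Cn^{2-d/2}\gamma$.*

*Proof.* **Step 1.** The maximum principle, followed by (T1) for $u_g$ and for $u_f-u_g$, gives
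$$\|u_f-u_g\|_{L^\infty(\Omega)}\le Ch,\qquad|\nabla u_f|\le C\ \text{ in }B(0,r/2).\tag{6.6}$$
Let $u=u_f-u_f(0)$. It is bounded in $H^1(\Omega)$, and its trace is bounded in $H^1(\partial\Omega)$. Define
$$v_\theta=\chi_\theta u+J(\chi_\theta u|_{\partial\Omega})\in\mathcal W,\qquad F_\theta=Lv_\theta .$$
Since $J$ vanishes on $\mathcal V$, we have $\sum_\theta v_\theta=u$ and $\sum_\theta F_\theta=0$.

**Step 2.** We have $L(\chi_\theta u)=uL\chi_\theta+2\nabla\chi_\theta\cdot\nabla u$. In $B(0,r/2)$ we have $|u(x)|\le C|x|$, so (6.5) gives
$$|L(\chi_\theta u)|\le Cn^{1-d}e^{\theta\cdot x-n|x|/4}\qquad\text{in }B(0,r/2).$$
Outside this ball, and in particular on $U$ and $\partial\Omega$, the factor $e^{-n|x|/2}$ in (6.5) is at most $\exp(-n^{9/10}/4)$. Estimates (6.1), (6.2) and Lemma 6.1 lose only powers of $n$, as does summation over $\theta$. Hence
$$\mathcal N_\theta(v_\theta)\le e^{-\sqrt n},\qquad F_*\le Cn^{1-d}e^{-n|x|/4}+F_{**},$$
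where $F_{**}\ge0$ and $\|F_{**}\|_{L^2(\Omega)}\le e^{-\sqrt n}$.

**Step 3.** Take $\Psi^j_\theta$ from Lemma 6.4. It is the sum of a function bounded by $Cn^{2-d}e^{\theta\cdot x-n|x|/4}$ and a function bounded by $4ne^{\theta\cdot x}F_{**}$. Apply Lemma 6.2(ii) to the first and Lemma 6.2(i) to the second. This gives $w^j_\theta\in\mathcal W$ with
$$Lw^j_\theta=\Psi^j_\theta,\qquad\mathcal N_\theta(w^j_\theta)\le Cn^{2-d}\gamma .$$
We take $w^j_\theta=0$ unless $\theta,\theta+e_j\in\Theta$. The functions
$$u^\theta=v_\theta-\sum_{j=1}^d(w^j_\theta-w^j_{\theta-e_j})\in\mathcal W$$
satisfy $Lu^\theta=0$ and $\sum_\theta u^\theta=u$. The seminorms $\mathcal N_\theta$ and $\mathcal N_{\theta-e_j}$ are uniformly comparable, because $\Omega$ is bounded. Thus $\mathcal N_\theta(u^\theta)\le Cn^{2-d}\gamma$. Summing the $(2n+1)^d$ squares proves the lemma. ∎

### 6.4. Proof of Theorem 4.4

Assume $\|g\|_{C^2}\le1$. Put $f=\pi g$ and $c=\hat u_g(0)$. By (4.1) and (6.4), $c$ minimizes $\|f-c\mathbf 1\|_*$ among constants. Since $\ell(\mathbf 1)=1$, Lemmas 6.3 and 6.5 give
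$$\begin{aligned}|\ell(f)-c|&\le Cn^{3d/2-1}(\log n)^{1/2}\gamma\,\|f-u_f(0)\mathbf 1\|_*\\&\le Cn^{d+1}(\log n)^{1/2}\gamma^2=Cr^{-2}n^{-1/2}(\log n)^{3/2}.\end{aligned}$$
Finally, $|\ell(f)-u_g(0)|\le C/n$ by (6.6). ∎

## 7. Description of the required DeepONets

### 7.1. From potentials to the conductivity

We read $\nabla\log a$ from several interior solutions, as in hybrid inverse problems [BU13]. Let $g_1=x_1,g_2,g_3,\dots$ be nonzero multiples of all the monomials, scaled so that $\|g_j\|_{C^2(\overline\Omega)}\le C2^{-j}$. Write $u_j=u_{g_j}$.

**Lemma 7.1.** *There is $k=k(\Omega,M)$ such that $\sum_{j\le k}|e\cdot\nabla u_j(x)|^2\ge1/k$ for all $a\in X_M$, $x\in\overline\Omega$ and $|e|=1$.*

*Proof.* Otherwise choose a counterexample for each $k$. By the Arzelà–Ascoli theorem and (T1), along a subsequence the conductivities converge uniformly and each $u_j$ converges in $C^1(\overline\Omega)$. We obtain $a\in X_M$, $x\in\overline\Omega$ and a unit vector $e$ with $e\cdot\nabla u_g(x)=0$ for every polynomial $g$.

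Extend $a$ to a positive Lipschitz function on a ball $B''\Supset\Omega$. A solution $v$ in $B''$ is locally $C^{1,3/4}$, so it is a $C^{1,1/2}(\overline\Omega)$ limit of polynomials. Hence $e\cdot\nabla v(x)=0$ by (T1). By (T3) and interior estimates, the same holds for every $H^1$ solution in a small ball $B(x,s)$.

Consider the solution in $B(x,s)$ with boundary values $z\mapsto e\cdot(z-x)$. After rescaling to the unit ball, the conductivity tends to a constant as $s\to0$. By (T1), the gradient at $x$ tends to $e$. This is a contradiction. ∎

Let $\rho=n^{-1/10}$ and $\Omega_s=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>s\}$. Let $\eta$ be a standard mollifier supported in $B(0,\rho)$. Fix $x_*\in\Omega$. For each cube $Q$, choose a polygonal path $\Gamma_Q\subset\Omega_{4\rho}$ of length at most $C$, from $x_*$ to a point within $C\rho$ of $Q$. This is possible because $\Omega$ is smooth and connected.

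Functions computed at grid points are extended as constants on the corresponding cubes. The reconstruction has four steps.

1. At the grid points of $\Omega_\rho$, compute $\hat u_j=\hat u_{g_j}$ by (4.1), for $j\le n$.

2. At the grid points of $\Omega_{3\rho}$, compute
$$p_j=\hat u_j*\nabla\eta,\qquad q_j=\hat u_j*\Delta\eta,\qquad\hat b=-\Big(\sum_{j\le n}p_jp_j^T\Big)^{-1}\sum_{j\le n}q_jp_j .$$

3. On each cube $Q$, set $\hat c=\big(1+n^{-1}\int_{\Gamma_Q}\hat b\cdot dx\big)^n$.

4. Set
$$\hat a=\hat c\ \frac{h^{d-1}(\pi g_1)^TA\,\pi g_1}{\int_{\Omega_{4\rho}}\hat c\;e_1\cdot p_1}.$$

None of these steps depends on $M$.

**Proposition 7.2.** *With $\alpha=0.99$, one has $\|\hat a-a\|_{L^\infty(\Omega)}\le C\rho^\alpha$. The matrix inverted in step 2 and the denominator in step 4 are bounded above and below by positive constants.*

*Proof.* Since $\rho^{-2}n^{-1/2}=\rho^3$, Theorem 4.4 gives $|\hat u_j-u_j|\le C2^{-j}\rho^{2+\alpha}$ on $\Omega_{2\rho}$. We also have $\|u_j\|_{C^{1,\alpha}}\le C2^{-j}$ and $\Delta u_j=-b\cdot\nabla u_j$. Thus, at the grid points of $\Omega_{3\rho}$,
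$$|p_j-\nabla u_j|+|q_j+(b*\eta)\cdot p_j|\le C2^{-j}\rho^\alpha .$$
By Lemma 7.1, $\sum_jp_jp_j^T\ge cI$, and so $|\hat b-b*\eta|\le C\rho^\alpha$ at these points. The last bound holds throughout $\Omega_{4\rho}$, because $|\nabla(b*\eta)|\le C/\rho$.

There $b*\eta=\nabla((\log a)*\eta)$. Integrating along $\Gamma_Q$, and using $(1+s/n)^n=e^s+O(1/n)$ for bounded $s$, we get
$$\hat c=a/a(x_*)+O(\rho^\alpha)\qquad\text{uniformly in }\Omega .$$

It remains to identify $a(x_*)$. Put
$$I_a=\langle\Lambda_ag_1,g_1\rangle=\int_\Omega a\,\partial_1u_1=\int_\Omega a|\nabla u_1|^2 .$$
The Dirichlet principle gives $|\Omega|/M\le I_a\le M|\Omega|$. By (6.1) and interpolation, $\|\pi g_1-g_1\|_{H^{1/2}(\partial\Omega)}\le Ch^{1/2}$, so the numerator in step 4 is $I_a+O(h^{1/2})$. The denominator is $I_a/a(x_*)+O(\rho^\alpha)$. ∎

### 7.2. Networks for linear algebra

From now on constants do not depend on $M$. The ReLU construction below follows [KPRS22], and the $\tanh$ construction uses Csanky's algorithm [Csa76].

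**Lemma 7.3.** *Fix $c_1\ge1$ and let $n$ be large. Consider the following maps, on matrices with at most $N$ rows and columns:*

- *$(X,X')\mapsto XX'$, for $\|X\|,\|X'\|\le e^{c_1n}$;*
- *$X\mapsto X^{-1}$, for $\|X\|,\|X^{-1}\|\le e^{c_1n}$;*
- *$s\mapsto s^n$, for real $|s|\le2$.*

*Each is uniformly approximated within $e^{-n^2}$ by a network of size at most $Cn^6N^4$. The depth is at most $Cn^3$ for ReLU and $C\log n$ for $\tanh$. Here $C=C(\Omega,c_1)$.*

*Proof.* We treat inversion. The other two maps need only the scalar multiplications described below, with repeated squaring for $s^n$.

**ReLU.** A product of two numbers in $[-T,T]$, $T\geq2$, can be computed within $\delta<1$ by a network of size and depth $O(\log(T/\delta))$ [Yar17, Proposition 3, after scaling].

Put $\lambda=e^{-2c_1n}$ and $Y=I-\lambda X^TX$. Then $0\le Y\le(1-e^{-4c_1n})I$ and
$$\lambda\prod_{k=0}^{l-1}(I+Y^{2^k})\,X^T=(I-Y^{2^l})X^{-1}.$$
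For $l=\lceil8c_1n\rceil$, this is within $\frac12e^{-n^2}$ of $X^{-1}$. It takes $O(n)$ successive products of matrices of norm at most $e^{Cn}$. Each product amplifies errors of size at most $1$ by at most $e^{Cn}$. It therefore suffices to perform all scalar products within $e^{-C'n^2}$, for a large $C'$. The size is $O(n^3N^3)$ and the depth is $O(n^3)$.

**Tanh.** Since $\tanh'(0)\ne0$ and $\tanh''(1)\ne0$, difference quotients approximate $s$ and $s^2$ arbitrarily well on compact sets with $O(1)$ neurons. By polarization, the same is true of scalar products. By continuity and compactness we may therefore treat these operations as exact.

Let $W=X^TX$. Compute the powers $W^k$, $k\le N$, by doubling. Newton's identities form a unit triangular system for the coefficients of the characteristic polynomial, with entries linear in the traces of these powers. Solve it by repeated squaring of its nilpotent part. The Cayley–Hamilton theorem then gives $\operatorname{adj}W$ and $s=\det W$. This takes $O(N^4)$ scalar products in $O(\log N)$ rounds.

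Since $X^{-1}=s^{-1}(\operatorname{adj}W)X^T$, it remains to compute $1/s$ for $|\log s|\le2c_1nN$. The function $G(v)=e^v(1-\tanh e^v)$ is holomorphic and $O(e^{-|\operatorname{Re}v|})$ on $|\operatorname{Im}v|\le1$. Its integral over $\mathbb R$ is $\log2$. With $\delta=n^{-2}$, Poisson summation gives
$$\delta\sum_{k\in\mathbb Z}G(k\delta+\log s)=\log2+O(e^{-2\pi n^2}).$$
The terms with $|k|>n^5N$ are absorbed in the error. Thus
$$\frac{\delta}{\log2}\sum_{|k|\le n^5N}e^{k\delta}\big(1-\tanh(e^{k\delta}s)\big)=\frac{1+O(e^{-2\pi n^2})}{s}.$$
The left side is a network with one hidden layer. The resulting error in $X^{-1}$ is $O(e^{c_1n-2\pi n^2})$. ∎

## 8. Approximation of the inverse Calderón mapping using DeepONets

### 8.1. Proof of Theorem 4.1

Steps 1–4 of Section 7.1 form a bounded number of successive rounds. Each round is of one of two kinds:

- an affine map, independent of $a$, with $O(n^{2d+1}N^2)$ nonzero coefficients of size at most $e^{Cn}$;
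- $O(n^{d+1})$ parallel operations from Lemma 7.3.

Run them on $A=P_n\Lambda_a$, with $a\in X_M$ and $n\ge n_0(\Omega,M)$. Then $\|A\|\le e^n$. By (4.1), the eigenvalues of $K_\theta$ and $S_y$, and the numbers $\mathbf 1^TS_y^{-1}\mathbf 1$, lie in $[e^{-cn},e^{cn}]$ for some $c=c(\Omega)\ge1$. By Proposition 7.2, so do the eigenvalues of the other quantities that are inverted. The base of the power in step 3 lies in $[1/2,3/2]$. After enlarging $c$, all intermediate quantities have norm at most $e^{cn}$.

Take $c_1=2c$. Perturbations of size $e^{-3cn}$ keep all arguments in the domains of Lemma 7.3. On these neighborhoods, every round is Lipschitz with constant $e^{Cn}$, where $C=C(\Omega)$.

Define $\Phi_n$ by replacing each operation with its network. Suppose that $\|\tilde A-A\|\le e^{-C_0n}$. By induction over the rounds, the computation on $\tilde A$ stays within
$$e^{C'n}\big(e^{-C_0n}+e^{-n^2}\big),\qquad C'=C'(\Omega),$$
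of the exact computation on $A$. For $C_0=C_0(\Omega)$ large and $n$ large, this is less than $e^{-3cn}$, which closes the induction. Proposition 7.2 now gives
$$\|E_n\Phi_n(\tilde A)-a\|_\infty\le e^{-n}+C(\Omega,M)\,n^{-0.099}\le n^{-1/11}$$
for $n\ge n_0$.

The depth bounds follow from Lemma 7.3. The blocks and affine maps have total size $O(n^{d+7}N^4)=O(n^{13d-5})$. We insert identity layers to separate consecutive affine maps and to carry values forward. These are exact for ReLU and arbitrarily accurate for $\tanh$. They multiply the size by at most a constant times the depth, so the size is $O(n^{13d})$. For the finitely many $n$ too small for the construction, take $\Phi_n=0$. ∎

### 8.2. Proof of Proposition 4.2

We use the standard width argument of [DHM89]. Suppose the encoder $P$ takes values in $\mathbb R^m$. Choose $m+1$ disjoint balls $B(y_k,s)\subset\Omega$ with $s=c(m+1)^{-1/d}\le1$. For $\xi\in\mathbb R^{m+1}$ with $|\xi|_\infty=1$, the conductivity
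$$a_\xi=1+(1-M^{-1})\sum_k\xi_k(s-|x-y_k|)_+$$
belongs to $X_M$. The map $\xi\mapsto P\Lambda_{a_\xi}$ is continuous. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm\xi$. The DeepONet has the same output for these two conductivities, so
$$2\varepsilon\ge\|a_\xi-a_{-\xi}\|_\infty=2(1-M^{-1})s .$$
Hence $m+1\ge c\,\varepsilon^{-d}$, and the size is at least $m+1$. ∎

### 8.3. Proof of Corollary 4.3

On $H^{1/2}(\partial\Omega)$, define $\mathcal Ck=\int(f,k)\,f\,\mu(df)$. This operator is self-adjoint. It is injective by the assumption on $\mu$, so its range is dense. For every bounded operator $T:H^{1/2}\to H^{-1/2}$,
$$\langle T\mathcal Ck,\mathcal Ck'\rangle=\iint\langle Tf,g\rangle\,(f,k)(g,k')\,\mu(df)\mu(dg).$$
The right side defines a continuous functional on either choice of $H$.

In the definition of $P_n$, replace each $\varphi_i$ by an element of the range of $\mathcal C$ at distance at most $e^{-n^2}$. The new encoder is continuous on $H$. On $\Lambda(Y_M)$ it differs from $P_n$ by less than $e^{-C_0n}$ for large $n$, so Theorem 4.1 applies. We also clip the outputs of $\Phi_n$ to $[M^{-1},M]$ with one more ReLU layer. This does not increase the error.

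The space $H$ is separable, since $\mu$ is a finite Borel measure on a separable Hilbert space. List the Riesz representatives of the encoder entries for $n=2,4,8,\dots$, inserting one element of a fixed dense sequence after each level. Apply the Gram–Schmidt process. We obtain an orthonormal basis in which the entries at level $n$ are combinations of the first $O(N^2)$ coordinates. This change of coordinates costs $O(N^4)$ parameters. The same construction for the functions $1_{Q\cap\Omega}$ in $L^2(\Omega)$ costs $O(n^{2d})$. We have reached the Hilbert form with size $O(n^{13d})$.

Finally, $\Lambda(Y_M)$ is the union of the compact sets $\Lambda(Y_M\cap X_k)$, $k=2,3,\dots$, so it is Borel. On this set the continuous maps $F_n$ are uniformly bounded and converge pointwise to $\Sigma$. Dominated convergence completes the proof. ∎

## 9. Discussion

### 9.1. Conclusions

For small $\varepsilon$, the least size of a DeepONet that recovers all of $X_M$ with uniform error $\varepsilon$ lies between $c\,\varepsilon^{-d}$ and $C\varepsilon^{-143d}$. The networks of Theorem 4.1 come from an explicit formula and need no training. One sequence serves all positive Lipschitz conductivities on a given domain.

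### 9.2. Stability and reconstruction analysis

For $a_1,a_2\in X_M$ and $n\geq n_0$, Theorem 4.1 gives
$$\|P_n(\Lambda_{a_1}-\Lambda_{a_2})\|\le e^{-C_0n}\quad\Longrightarrow\quad\|a_1-a_2\|_\infty\le2n^{-1/11}.$$
Thus $N$ fixed voltage patterns determine the conductivity up to a negative power of $N$. If $\Lambda_a$ is known within $\delta$ in operator norm, choosing $n$ to be a small multiple of $|\log\delta|$ yields error $C|\log\delta|^{-1/11}$. The ill-posedness appears in the precision required of the data and of the arithmetic, while the size stays polynomial.

### 9.3. Unsolved problems. Numerical aspects

The optimal size exponent remains open. We do not treat the merely bounded planar conductivities allowed in [CMV24], nor partial boundary data. Our networks have very large weights, and $n_0$ is not explicit because Lemma 7.1 uses compactness. Formula (4.1) has not been tested numerically.
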